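\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\bfu{{\mathbf{u}}}
\def\bfv{{\mathbf{v}}}
\def\bfe{{\mathbf{e}}}
\def\EE{{\mathbb{E}}}
\newcommand{\opnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

\begin{document}
\begin{frontmatter}

\title{The communication cost of the Rossby number in mixed finite element tide models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known bounds for weighted-norm preconditioners of implicit tide models grow with $\gamma$, essentially the ratio of the time step to the Rossby number. We ask whether any scalable preconditioner can avoid this. We take lowest-order Raviart--Thomas elements on an $N\times N$ mesh of a square, a fixed Burger number, bounded drag per time step, $1\le\gamma\le N$, and the worst case over depths between $2/3$ and $2$. Two processors each know the depth on half of the domain and exchange $bN$ bits during setup. We prove that the best linear solver passes between them $1+\gamma/(1+b)$ times, up to powers of $\log N$. Up to such factors, linear growth in $\gamma$ is therefore optimal among preconditioners that communicate as little as multigrid does. A weaker, but still polynomial, lower bound holds for all deterministic solvers, including finite-precision GMRES.
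\end{abstract}

\end{frontmatter}

\section{Introduction}
Tide models have to follow irregular coasts and a rough sea floor over long times. Mixed finite elements with implicit time-stepping suit this task~\cite{CK}, provided that the linear system at each step can be solved efficiently in parallel. That system depends on the mesh, the time step and several physical parameters, and one would like a solver whose iteration count depends on none of them.

Kirby and Kernell~\cite{KK} came close with a weighted-norm preconditioner, in the sense of~\cite{MW}. Their inf-sup constant is absolute, and their continuity constant is $\max\{2,1+k/\epsilon\}$, where $2k$ is the time step and $\epsilon$ the Rossby number. These estimates need no regularity of the depth. The same ratio appears in the multi-layer theory of~\cite{CKM}, and the relative size of the skew part likewise enters general bounds for Hermitian preconditioning~\cite{Sp}. These preconditioners omit the Coriolis term, so one might expect a method that includes it to do better. Indeed, convergence independent of the time step has been observed for monolithic multigrid on the sphere~\cite{BCH}.

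Our question is whether the factor $k/\epsilon$ belongs to the preconditioner or to the problem. Since the exact inverse is a perfect preconditioner, the question needs a measure of cost. We count only communication between the two halves of the domain and give each half unlimited computing power. For lowest-order elements on a uniform $N\times N$ mesh, with a fixed Burger number and bounded drag per step, let $\gamma\in[1,N]$ be the ratio $k/\epsilon$ corrected for drag. If the setup exchanges $b$ bits per interface edge, we show that the best linear solver needs
\[
1+\frac{\gamma}{1+b}
\]
stages, up to powers of $\log N$, in the worst case over depths between $2/3$ and $2$. The weighted norm attains this with $b=0$. For solvers that need not be linear we prove a polynomial lower bound, which we do not claim is sharp. The hard depths oscillate on the scale of the mesh.

Earlier lower bounds are of different kinds. Kyng and Zhang~\cite{KZ} encode general linear systems in structured ones, such as planar trusses, and so obtain conditional hardness; see~\cite{Aug} for Maxwell's equations. The bit complexity of general distributed linear systems is studied in~\cite{VWW}. The closest work is that of Arjevani and Shamir~\cite{AS}, who bound the number of rounds in distributed quadratic optimization using a chain whose links alternate between machines. Their multi-round bounds assume that iterates lie in certain spans, which excludes a setup that exchanges matrix entries. Our chain has random rotations as its links, as a continuous form of pointer chasing~\cite{NW}, and it is built from the bathymetry alone. We know of no earlier lower bound in the Rossby number that covers general preconditioners.

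Section~\ref{sec:model} describes the discretization and the class of solvers. Section~\ref{sec:precond} proves the upper bounds, constructs the hard depths, and then proves the lower bounds. Section~\ref{sec:cons} applies these to weighted norms, Krylov methods and smooth depths, and Section~\ref{sec:conc} concludes.

\section{Description of the tide model and the solvers}
\label{sec:model}
Let $N\ge4$ be even and $h=1/N$. Divide $\Omega=(0,1)^2$ into $N\times N$ squares, and each square into two triangles. Let $V_h$ be the lowest-order Raviart--Thomas space with vanishing normal trace and $W_h$ the piecewise constants. We take Coriolis parameter $f=1$, constant drag $C\ge0$ and Burger number $\beta$. The depth $H$ ranges over the set $\mathcal H$ of measurable functions with $\frac12\le 1/H\le\frac32$.

Divide the Crank--Nicolson bilinear form of~\cite{KK} by $1+Ck$ and rescale the elevation by $\epsilon^{-1}\sqrt{\beta/(1+Ck)}$. For $\bfu=(u,\eta)$ and $\bfv=(v,w)$ in $V_h\times W_h$, this gives
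\begin{equation}
a(\bfu,\bfv)=\left(\tfrac1H u,v\right)+\gamma\,\omega_H(u,v)-\tau(\eta,\nabla\cdot v)+(\eta,w)+\tau(\nabla\cdot u,w),
\end{equation}
where $u^\perp=(-u_2,u_1)$ and
\[
\omega_H(u,v)=\left(\tfrac1H u^\perp,v\right),\qquad
\gamma=\frac{k}{\epsilon(1+Ck)},\qquad
\tau=\gamma\sqrt{\beta(1+Ck)}.
\]
Let $A=A(H)$ be the matrix of $a$. \emph{Throughout, $\gamma\ge1$ and $\beta(1+Ck)$ lies in a fixed compact subset of $(0,\infty)$.} Constants, including those hidden in $\lesssim$, may depend on this subset and on the exponent $p$ below, but on nothing else unless stated. We write $|\cdot|$ for the Euclidean norm, and logarithms are natural.

We use the weighted norm of~\cite{KK} for a flat bottom,
\[
\opnorm{\bfu}^2=\|u\|^2+\tau^2\|\nabla\cdot u\|^2+\|\eta\|^2,
\]
and denote its Gram matrix by $P$. Their test function $\bfv=(u,\eta+\tau\nabla\cdot u)$ satisfies $a(\bfu,\bfv)\ge\frac12\opnorm{\bfu}^2$ and $\opnorm{\bfv}^2\le3\opnorm{\bfu}^2$. Together with Cauchy--Schwarz, this gives
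\begin{equation}
\label{eq:KK}
\frac{\sqrt3}{6}\opnorm{\bfu}\le\sup_{\bfv\ne0}\frac{a(\bfu,\bfv)}{\opnorm{\bfv}}\le3\gamma\opnorm{\bfu}.
\end{equation}

The divergence-free subspace of $V_h$ is $\nabla^\perp S_h$, where $S_h$ consists of the continuous piecewise linear functions vanishing on $\partial\Omega$. The $L^2$ projection $\Pi$ onto this subspace satisfies the discrete Poincar\'e inequality $\|v-\Pi v\|\lesssim\|\nabla\cdot v\|$ for $v\in V_h$~\cite{AFW06}. Since $\gamma\lesssim\tau$, it follows that
\begin{equation}
\label{eq:split}
a(\bfu,\bfv)=\gamma\,\omega_H(\Pi u,\Pi v)+a_0(\bfu,\bfv),\qquad |a_0(\bfu,\bfv)|\lesssim\opnorm{\bfu}\,\opnorm{\bfv}.
\end{equation}
On stream functions, the large term is
\begin{equation}
\label{eq:jac}
\omega_H(\nabla^\perp\psi,\nabla^\perp\phi)=\int_\Omega\frac1H J(\psi,\phi),\qquad J(\psi,\phi)=\psi_x\phi_y-\psi_y\phi_x.
\end{equation}

Now cut $\Omega$ along $x=\frac12$ into a western half $\Omega_W$ and an eastern half $\Omega_E$. One processor knows $H_W=H|_{\Omega_W}$ and another knows $H_E=H|_{\Omega_E}$. A deterministic exchange of at most $bN$ bits has at most $2^{bN}$ transcripts. The pairs $(H_W,H_E)$ that produce a given transcript form a product set, called a \emph{rectangle}~\cite{KN}. All sets and maps below are assumed Borel, with the $L^1$ topology on depths. Fix an exponent $p\ge5$.

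\begin{definition}
A matrix-valued function $G$ on $\mathcal H$ is a \emph{scheme with setup $b\ge0$ and $R\ge1$ stages} if $\mathcal H$ is partitioned into at most $2^{bN}$ rectangles, on each of which
\[
G(H)=M_R\cdots M_1.
\]
On a given rectangle, each $M_i$ has a fixed size, with at most $N^p$ rows and columns, and is a function of $H_W$ alone or of $H_E$ alone. The scheme is a \emph{solver} if $\opnorm{\bfu-GA\bfu}\le h\opnorm{\bfu}$ for all $\bfu$ and all $H\in\mathcal H$.
\end{definition}

This class is large. A stage may solve exactly on half of the domain, may apply any global operator that is independent of $H$, and may pass on entire vectors of real numbers. Because $A$ is the sum of a western and an eastern matrix, applying $A$ or $A^T$ takes two stages. A multigrid V-cycle with additive vertex-patch smoothing~\cite{AFW00}, with or without the Coriolis term, takes $O(\log N)$ stages. Its setup shares $O(N)$ matrix entries next to the interface, so $b$ is a multiple of the word length. The same setup suffices for additive Schwarz with subdomains that cross the interface by a few cells and a coarse matrix with $O(N)$ nonzeros.

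\section{Preconditioning}
\label{sec:precond}

\subsection{Weighted norms: no setup}
The estimates~\eqref{eq:KK} give one end of the tradeoff.

\begin{proposition}
\label{prop:nosetup}
There is a solver with $b=0$ and $R\lesssim\gamma\log N$.
\end{proposition}
\begin{proof}
By~\eqref{eq:KK}, $P^{-1}A^TP^{-1}A$ is self-adjoint in the $P$ inner product, with spectrum in $[\frac1{12},9\gamma^2]$. Chebyshev iteration reduces the error by a factor $h$ in $O(\gamma\log N)$ steps. As $P$ is independent of $H$, each step takes a bounded number of stages.
\end{proof}

\subsection{Trading setup for iterations}
To use a larger setup, we compress a Schur complement of the stream function problem. Let $\zeta$ be measurable with $|\zeta|\le\Theta$, where $\Theta\ge1$, and put
\begin{equation}
\label{eq:scalar}
g(\psi,\phi)=\int_\Omega\nabla\psi\cdot\nabla\phi+\zeta J(\psi,\phi),\qquad\psi,\phi\in S_h.
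\end{equation}
Let $g_W$ be the same integral over $\Omega_W$, and let $\Lambda_W$ be its Schur complement on the $N-1$ interior vertices of the interface, numbered in order. Off-diagonal blocks of such matrices are known to have low numerical rank~\cite{BH,FMP}. We need this rank to be linear in $\Theta$. The proof adapts the determinant argument used to count $L$-harmonic functions in~\cite{LW}.

\begin{lemma}
\label{lem:schur}
Let $I,I'$ be intervals of indices with $|I|\le\ell$ and $\operatorname{dist}(I,I')>\ell$. The singular values $s_1\ge s_2\ge\cdots$ of the block $\Lambda_W[I,I']$ satisfy $s_{2n}\lesssim\Theta^2e^{-cn/\Theta}$, with an absolute constant $c>0$.
\end{lemma}
\begin{proof}
Assume $s_{2n}>0$, so that $2n\le\ell$. Let $Z$ be the span of the first $2n$ right singular vectors. For $z\in Z$, let $\psi$ be the piecewise linear function on $\Omega_W$ that equals $z$ on $I'$, vanishes at the other boundary vertices, and satisfies $g_W(\psi,\phi)=0$ for all $\phi$ vanishing on $\partial\Omega_W$. Let $D_r$ be the part of $\overline{\Omega}_W$ within max-norm distance $rh$ of the segment spanned by $I$, and put $E_r(z)=\int_{D_r}|\nabla\psi|^2$.

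The $i$th entry of $\Lambda_Wz$ is $g_W(\psi,\phi_i)$, where $\phi_i$ is the nodal basis function. Also $\int_{\Omega_W}|\nabla\psi|^2=g_W(\psi,\sum_iz_i\phi_i)$. Hence
\begin{equation}
\label{eq:ends}
E_1(z)\gtrsim\Theta^{-2}s_{2n}^2|z|^2,\qquad E_\ell(z)\lesssim\Theta^2|z|^2.
\end{equation}

Let $1\le r<\ell$. Since $\psi=0$ on $D_r\cap\partial\Omega_W$, we may test with the function that equals $\psi$ at the vertices of $D_r$ and vanishes at all others. Using $J(\psi,\psi)=0$, we obtain
\[
E_r\lesssim\Theta\,(E_{r+1}-E_r)^{1/2}\Big(\sum_{x\in\partial D_r}\psi(x)^2\Big)^{1/2},
\]
where the sum is over the at most $8\ell$ vertices of $\partial D_r$. Mark at most $n$ of them, with gaps of at most $9\ell/n$ edges. Each edge of $\partial D_r$ either lies in $\partial\Omega_W$, where $\psi=0$, or bounds a triangle of $D_{r+1}\setminus D_r$. If $\psi$ vanishes at the marked vertices, the one-dimensional Poincar\'e inequality therefore bounds the sum by a multiple of $(\ell/n)^2(E_{r+1}-E_r)$.

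Thus, for some $c'\in(0,1)$, we have $E_{r+1}\ge(1+\frac{c'n}{\Theta\ell})E_r$ on a subspace of $Z$ of dimension at least $n$. On all of $Z$ we have $E_{r+1}\ge E_r$. By the min-max principle,
\[
\det E_{r+1}\ge\Big(1+\frac{c'n}{\Theta\ell}\Big)^n\det E_r.
\]
Multiplying over $r$ gives $\det E_\ell\ge e^{c'n^2/(4\Theta)}\det E_1$. Inserting~\eqref{eq:ends} and taking $4n$th roots completes the proof.
\end{proof}

We combine this with a shifted splitting of the kind used in~\cite{BGN}.

\begin{theorem}
\label{thm:upper}
For $1\le\gamma\le N$ and every $b\ge0$, there is a solver with setup $b$ and
\[
R\lesssim\Big(1+\frac{\gamma}{1+b}\Big)\log^4N.
\]
\end{theorem}
\begin{proof}
We first solve~\eqref{eq:scalar} when $\Theta\le2N$. For each dyadic $\ell$, divide the interface into dyadic intervals of length $\ell$, and take the pairs $(I,I')$ that are neither equal nor adjacent but whose parents are. There are $O(N/\ell)$ such pairs. Over all $\ell$, they partition the entries of $\Lambda_W$ outside its tridiagonal part.

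Fix $K>0$. By Lemma~\ref{lem:schur}, each block is approximated to within any fixed power of $h$ by a truncated singular value decomposition of rank $O(\Theta\log N)$. Since $\|\Lambda_W\|\lesssim\Theta^2$, the factors and the tridiagonal entries can be rounded to $O(\log N)$ bits. So $O(\Theta N\log^3N)$ bits tell the eastern processor $\Lambda_W$ to within $h^{K}$.

Block elimination now takes three stages. The west eliminates its interior, the east solves for its interior and the interface, and the west substitutes back. Since $g(\psi,\psi)=\|\nabla\psi\|^2$, all the blocks and inverses involved have norms bounded by a fixed power of $N$. For $K$ large, we therefore obtain the inverse of~\eqref{eq:scalar} to within any prescribed power of $h$.

Return to the tide model, and eliminate $\eta$ by the second equation, which does not involve $H$. In the inner product $\langle u,v\rangle=(u,v)+\tau^2(\nabla\cdot u,\nabla\cdot v)$, the remaining operator is $\mathsf E+\gamma\mathsf S$, where the skew operator $\mathsf S$ represents $\omega_H(\Pi u,\Pi v)$. We have $\langle\mathsf Eu,u\rangle\ge\frac12\langle u,u\rangle$ and, as in~\eqref{eq:split}, $\|\mathsf E\|\lesssim1$. If $\lambda\ge\max\{1,2\|\mathsf E\|^2\}$, then $\|\lambda-\mathsf E\|^2\le\lambda^2-\lambda/2$, and so
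\[
\|I-(\lambda+\gamma\mathsf S)^{-1}(\mathsf E+\gamma\mathsf S)\|
=\|(\lambda+\gamma\mathsf S)^{-1}(\lambda-\mathsf E)\|\le1-\frac1{4\lambda}.
\]
On the orthogonal complement of $\nabla^\perp S_h$, the operator $\lambda+\gamma\mathsf S$ is multiplication by $\lambda$. On $\nabla^\perp S_h$, it represents $\lambda g$ with $\zeta=\gamma/(\lambda H)$. With the approximate inverse above, Richardson iteration still contracts by $1-1/(8\lambda)$, provided $\lambda\lesssim N$. The error in $\eta$ is $\tau$ times the divergence of the error in $u$, up to sign, so $O(\lambda\log N)$ steps give a solver.

Let $K_0$ be a large constant. If $b\ge K_0\log^3N$, take
\[
\lambda=K_0\big(1+\gamma b^{-1}\log^3N\big),\qquad\Theta=\max\{1,3\gamma/(2\lambda)\}.
\]
The setup then fits in $bN$ bits, and $R$ is as claimed. For smaller $b$, use Proposition~\ref{prop:nosetup}.
\end{proof}

\subsection{Bathymetries that multiply matrices}
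For the lower bounds, we make a single time step apply a long product of rotations. Each rotation is stored in a patch of the sea floor, and the patches lie on alternate sides of the interface.

\begin{proposition}
\label{prop:embed}
Let $m\ge16$, let $L$ be odd, suppose $n=\lfloor N/(16mL)\rfloor\ge1$, and let $0<\alpha\le\frac16$. There are linear maps $\mathcal I:\mathbb R^{nm}\to(V_h\times W_h)'$ and $\mathcal O:V_h\times W_h\to\mathbb R^{nm}$, the latter using only degrees of freedom inside $\Omega_E$, with the following property.

Each family $U_j^\nu\in SO(m)$, $1\le j\le L$, $0\le\nu<n$, determines a function $q$ that is constant on mesh squares and satisfies $|q|\le3$. On $\Omega_W$ it depends only on the matrices with $j$ odd, and on $\Omega_E$ only on those with $j$ even. Suppose that $H\in\mathcal H$ and that $1/H$ has mean $1+\alpha q$ on every triangle. If $\bfu=A^{-1}\mathcal Iz$ and $\opnorm{\tilde\bfu-\bfu}\le h\opnorm{\bfu}$, then
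\begin{equation}
\label{eq:embed}
|\mathcal O\tilde\bfu-Fz|\lesssim\frac{mL}{\min\{\alpha\gamma,N\}}\,|z|,\qquad F=\operatorname{diag}_\nu\big(U_L^\nu\cdots U_1^\nu\big).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the Coriolis term as a circulation.}
On a mesh square with corners $1,2,3,4$ in counterclockwise order, Green's theorem gives
\[
\int J(\psi,\phi)=\tfrac12\big[(\psi_3-\psi_1)(\phi_4-\phi_2)-(\psi_4-\psi_2)(\phi_3-\phi_1)\big].
\]
Color the vertices as a checkerboard, with $(\frac12,0)$ black. The diagonals joining black vertices form a rotated square lattice. Its edges correspond to mesh squares, so we regard $q$ as a function on edges. Its faces correspond to white vertices. Write $d\psi$ for the increment of $\psi$ along an oriented lattice edge.

The function $J(\psi,\phi)$ is constant on triangles and has integral zero over $\Omega$. By~\eqref{eq:jac}, the basis function $\phi_w$ of an interior white vertex therefore satisfies
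\begin{equation}
\label{eq:circ}
\omega_H(\nabla^\perp\psi,\nabla^\perp\phi_w)=\frac\alpha2\sum_{\partial w}q\,d\psi,
\end{equation}
where the sum runs counterclockwise around the face of $w$. For a black test vertex, only the white values of $\psi$ appear.

\emph{Step 2: the layout.}
We describe copy $\nu$ and drop the superscript. Identify $(\xi',\xi'')\in\mathbb Z^2$ with the black vertex
\[
(\tfrac12,0)+h\,(\xi'-\xi'',\ \xi'+\xi''+2m+2+16mL\nu).
\]
Let $\bfe_j=(1,0)$ for odd $j$ and $\bfe_j=(0,1)$ for even $j$. Put $o_0=(0,-2m)$ and $o_{j+1}=o_j+4m\bfe_j$. For $0\le j\le L$, \emph{bundle} $j$ consists of the points
\[
\xi_j(s,t)=o_j+s\,\bfe_j+t\,\bfe_{j+1},\qquad0\le s\le6m+1,\quad1\le t\le2m.
\]
The bundles form a staircase along the interface. The $n$ staircases are separated from one another and from $\partial\Omega$ by at least three cells. Within a staircase, only consecutive bundles meet. Bundles $j-1$ and $j$ cross in \emph{block} $j$, which consists of the points
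\[
\xi_j(s,t)=\xi_{j-1}(4m+t,s),\qquad1\le s,t\le2m.
\]
On block $j$ we have $\xi'-\xi''\le-1$ for odd $j$ and $\xi'-\xi''\ge1$ for even $j$. Thus odd blocks lie in the west and even blocks in the east.

Call the edge from $\xi_j(s,t)$ to $\xi_j(s+1,t)$, $0\le s\le6m$, \emph{rail} $(s,t)$ of bundle $j$. Call the edge from $\xi_j(s,2i-1)$ to $\xi_j(s,2i)$ its \emph{rung} $(s,i)$. Each bundle is then a set of $m$ ladders. With $\sigma_j=(-1)^j$, define $q$ as follows.
\begin{itemize}
\item For $j\ge1$, $1\le i,l\le m$ and $t\in\{2i-1,2i\}$, rail $(2l-1,t)$ of bundle $j$ is called \emph{active}. On it,
\[
q=\sigma_j\frac{1+\theta}{1-\theta},\qquad\theta=\tfrac12(-1)^t(U_j)_{il}.
\]
\item On the other rails of bundle $j$, and on its first rungs $(0,i)$, put $q=\sigma_j$.
\item On all remaining edges, put $q=0$.
\end{itemize}
Since $|\theta|\le\frac12$, we have $|q|\le3$. The active rails of bundle $j$ lie in block $j$, so $q$ depends on the matrices as claimed. The active rail above is also rung $(4m+t,l)$ of bundle $j-1$, with the same orientation, and on it
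\begin{equation}
\label{eq:couple}
q-\sigma_j=\theta\,(q-\sigma_{j-1}).
\end{equation}

\emph{Step 3: an exact solution.}
Let $z_0\in\mathbb R^m$ be this copy's part of $z$, and put $z_j=U_jz_{j-1}$. For $t\in\{2i-1,2i\}$, define $v_0(s,t)=\frac12(-1)^t(z_0)_i$ and
\[
v_j(s,t)=\tfrac12(-1)^t\sum_{l\le\min\{s/2,\,m\}}(U_j)_{il}(z_{j-1})_l,\qquad j\ge1.
\]
Define $\psi_*$ and $\pi$ on black vertices by requiring
\[
\pi-\sigma_j\psi_*=v_j(s,t)\quad\text{at }\xi_j(s,t).
\]
At a block point, these are two independent equations. At any other point of a bundle we add the equation $\pi=0$, and off the bundles we put $\psi_*=\pi=0$.

We claim that $d\pi=q\,d\psi_*$ on every edge except the first rungs of bundle $0$, where $d\pi-q\,d\psi_*=(z_0)_i$. All four edges at a block point are rails, so an edge with $q=0$ has $\pi=0$ at both ends. Along an inactive rail, or a first rung with $j\ge1$, the value $v_j$ does not change and $q=\sigma_j$. On an active rail,
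\[
d\pi-\sigma_jd\psi_*=\theta(z_{j-1})_l,\qquad d\pi+\sigma_jd\psi_*=(z_{j-1})_l,
\]
which again gives $d\pi=q\,d\psi_*$. This proves the claim.

Set $\psi_*=0$ at white vertices, sum over the copies, and let $u_*=\nabla^\perp\psi_*$. Since $d\pi$ has no circulation, Step 1 shows that
\[
(\mathcal Iz)(\bfv):=\gamma\,\omega_H(u_*,\Pi v)
\]
is linear in $z$ and depends neither on the matrices nor on the choice of $H$. Orthogonality gives $\sum_tv_j(s,t)^2\le\frac12|z_0|^2$ for all $j$ and $s$, so
\begin{equation}
\label{eq:size}
\|u_*\|\lesssim\sqrt{mL}\,|z|.
\end{equation}
The last rungs $(6m+1,i)$ of bundle $L$ lie inside $\Omega_E$. On them $q=0$ and $d\psi_*=(z_L)_i$. Join the ends of each such rung by two mesh edges, and let $\mathcal O\bfu$ list the fluxes of $u$ across these paths, signed so that $\nabla^\perp\psi$ has flux $d\psi$. Then $|\mathcal O\bfu|\lesssim\|u\|$ and $\mathcal O(u_*,0)=Fz$.

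\emph{Step 4: stability.}
Let $\chi\in S_h$, and let $\rho$ list the circulations of $q\,d\chi$ around the faces of all the ladders. We show that
\begin{equation}
\label{eq:stab}
|\mathcal O(\nabla^\perp\chi,0)|\lesssim\sqrt{mL}\,|\rho|.
\end{equation}
It suffices to treat one copy. Let $y_j(s)_i$ be the value of $(q-\sigma_j)d\chi$ on rung $(s,i)$ of bundle $j$, and write $y_j=y_j(6m+1)$. Then $y_j(0)=0$, and $y_L$ is the output. Let $\rho_j(s)_i$ be the suitably signed circulation around the face between rungs $(s,i)$ and $(s+1,i)$. It is unchanged if $q$ is replaced by $q-\sigma_j$, which vanishes on the inactive rails of bundle $j$. Summing along ladder $i$ and using~\eqref{eq:couple} gives
\[
(y_j)_i=\frac12\sum_{t=2i-1}^{2i}\big(U_j\,y_{j-1}(4m+t)\big)_i+\sum_s\rho_j(s)_i,
\]
where the first term is absent for $j=0$. There are no active rails with $s\ge2m$, so $y_{j-1}(4m+t)=y_{j-1}-\sum_{s\ge4m+t}\rho_{j-1}(s)$. Hence
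\[
y_j=U_jy_{j-1}-\sum_s\Delta_sU_j\rho_{j-1}(s)+\sum_s\rho_j(s),
\]
where each $\Delta_s$ is diagonal with entries in $\{0,\frac12,1\}$. It follows that $|y_L|\le2\sum_{j,s}|\rho_j(s)|$. This sum has $O(mL)$ terms, and each face lies in at most two ladders, so Cauchy--Schwarz gives~\eqref{eq:stab}.

\emph{Step 5: the full system.}
With $\bfu_*=(u_*,0)$, the splitting~\eqref{eq:split} gives $a(\bfu-\bfu_*,\bfv)=-a_0(\bfu_*,\bfv)$. By~\eqref{eq:KK} and~\eqref{eq:size}, $\opnorm{\bfu}\lesssim\sqrt{mL}\,|z|$. Write $\Pi u-u_*=\nabla^\perp\chi$. Using~\eqref{eq:split} again,
\[
\gamma\,\omega_H(\nabla^\perp\chi,\Pi v)=-a_0(\bfu,\bfv).
\]
Take $\bfv=(\nabla^\perp\sum_w\rho_w\phi_w,0)$, for which $\opnorm{\bfv}\lesssim|\rho|$. Then~\eqref{eq:circ} gives $|\rho|\lesssim\opnorm{\bfu}/(\alpha\gamma)$. Also $\|u-\Pi u\|\lesssim\opnorm{\bfu}/\gamma$. By~\eqref{eq:stab},
\[
|\mathcal O\tilde\bfu-Fz|\lesssim\Big(\frac{\sqrt{mL}}{\alpha\gamma}+\frac1\gamma+h\Big)\opnorm{\bfu},
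\]
which proves~\eqref{eq:embed}.
\end{proof}

Until Section~\ref{sec:cons}, we take $\alpha=\frac16$ and $1/H=1+q/6$. We fix $c_0\in(0,\frac1{16}]$ so small that the right side of~\eqref{eq:embed}, with its constant, is at most $\frac14|z|$ whenever $mL\le c_0\gamma$ and $\gamma\le N$. The signal thus survives for a number of cells proportional to $\gamma$, which we can divide between the size of the rotations and their number.

\subsection{A matching lower bound}
A scheme with few stages has low rank as a function of the pair $(H_W,H_E)$. An alternating matrix product has exponentially large rank, as in the rank bounds for branching programs~\cite{Nis}. We must show that this remains true approximately, and on every rectangle that the setup can select. We do so by following an entanglement entropy along the product, a device borrowed from quantum communication complexity~\cite{CDNT}.

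Write $D(\mu)$ for the relative entropy of a probability measure $\mu$ with respect to Haar measure on $SO(m)$ or on a power of it. We use the following known facts.
\begin{enumerate}
\item[(a)] For $m\ge4$, any $U\sim\mu$ in $SO(m)$ can be coupled with a Haar matrix $U'$ so that
\begin{equation}
\label{eq:T2}
\EE\|U-U'\|_F^2\le\frac{8}{m-2}D(\mu)\le\frac{16}{m}D(\mu).
\end{equation}
This follows from the logarithmic Sobolev inequality with constant $4/(m-2)$~\cite[Ch.~5]{Mec} and the Otto--Villani theorem~\cite{OV}.
\item[(b)] Let $S(\varrho)=-\operatorname{tr}\varrho\log\varrho$ for a density matrix $\varrho$. On a tensor product, let $S(\mathsf A)$ be the entropy of the reduced state on $\mathsf A$, and put $S(\mathsf A|\mathsf B)=S(\mathsf{AB})-S(\mathsf B)$. Then $S(\mathsf A|\mathsf B)$ is concave in $\varrho$, and $S(\mathsf A|\mathsf{BC})\le S(\mathsf A|\mathsf B)\le\log\dim\mathsf A$~\cite{LR}. Complementary factors of a pure state have equal entropy.
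\item[(c)] In dimension $d$, $|S(\varrho)-S(\varrho')|\le\frac12\|\varrho-\varrho'\|_1\log d+\log2$~\cite{Aud}.
\end{enumerate}

\begin{lemma}
\label{lem:rank}
Let $m\ge16$, let $L$ be odd, and let $x,y$ be independent random variables. Let $U_j\in SO(m)$ be a function of $x$ for odd $j$ and of $y$ for even $j$. Suppose that the law $\mu$ of $(U_1,\dots,U_L)$ has $D(\mu)\le2^{-10}m^2L$. If
\[
\Big\|U_L\cdots U_1-\sum_{i=1}^rf_i(x)Q_i(y)\Big\|\le\frac14
\]
in the spectral norm for all $x,y$, with scalar $f_i$ and matrix-valued $Q_i$, then $r\ge m^{L/8}$.
\end{lemma}
\begin{proof}
For a law $\mu'$ on $SO(m)$, define the density matrix
\[
\Sigma(\mu')=\frac1m\int\operatorname{vec}U\,(\operatorname{vec}U)^T\,d\mu'(U).
\]
For Haar measure it equals $I/m^2$. Unit vectors satisfy $\frac12\|uu^T-vv^T\|_1\le|u-v|$, so (a) and (c) give
\begin{equation}
\label{eq:choi}
S(\Sigma(\mu'))\ge2\log m-\frac{8\sqrt{D(\mu')}}{m}\log m-\log2.
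\end{equation}
Let $\mu_j$ be the conditional law of $U_j$ given the earlier matrices of the same parity, and put $g_j=\EE\,S(\Sigma(\mu_j))-\log m$. By independence and the chain rule, $\sum_j\EE D(\mu_j)=D(\mu)$. Hence $\sum_j\EE\sqrt{D(\mu_j)}\le mL/32$, and~\eqref{eq:choi} gives
\begin{equation}
\label{eq:gain}
\sum_{j=1}^Lg_j\ge L\big(\tfrac34\log m-\log2\big)\ge\tfrac L2\log m.
\end{equation}

Regard $\Psi_j=m^{-1/2}U_j\cdots U_1$ as a unit vector in $\mathsf X\otimes\mathsf Y\otimes\mathsf R\otimes\mathsf C$. Here $\mathsf X$ and $\mathsf Y$ are the $L^2$ spaces of $x$ and $y$, while $\mathsf R$ and $\mathsf C$ are copies of $\mathbb R^m$ that carry the row and column indices. The $\Psi_j$ are polynomials in the matrix entries, so we may replace $\mathsf X$ and $\mathsf Y$ by finite-dimensional subspaces. Write $S_j$ for entropies in the pure state $\Psi_j$.

Let $j$ be odd and condition on $U_1,U_3,\dots,U_{j-2}$. Then $\Psi_{j-1}$ becomes a fixed vector in $\mathsf{YRC}$. Since the rows of an orthogonal matrix are orthonormal, this vector is $m^{-1/2}\sum_ie_i\otimes\varphi_i$, where the $e_i$ are the standard basis of $\mathsf R$ and the $\varphi_i$ are orthonormal in $\mathsf{YC}$. Applying $U_j\sim\mu_j$ to $\mathsf R$ and averaging gives a state on $\mathsf{YRC}$ isometric to $\Sigma(\mu_j)$. Its reduction to $\mathsf{YC}$ has entropy $\log m$.

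The reduction of $\Psi_j$ to $\mathsf{YRC}$ is the average of these states over the conditioning. By (b),
\[
S_j(\mathsf R|\mathsf Y)\ge S_j(\mathsf R|\mathsf{YC})\ge g_j.
\]
Purity gives $S_j(\mathsf{YRC})=S_j(\mathsf X)$ and $S_j(\mathsf{YR})=S_j(\mathsf{XC})$. The states $\Psi_j$ and $\Psi_{j-1}$ have the same reduction to $\mathsf{YC}$. Therefore
\[
S_j(\mathsf X)+S_j(\mathsf{XC})\ge S_{j-1}(\mathsf Y)+S_{j-1}(\mathsf{YC})+2g_j.
\]
For even $j$, the same holds with $\mathsf X$ and $\mathsf Y$ exchanged. We start from $S_0(\mathsf Y)+S_0(\mathsf{YC})=\log m$ and end with $S_L(\mathsf{XC})\le S_L(\mathsf X)+\log m$. Summing and using~\eqref{eq:gain}, we find
\[
S_L(\mathsf X)\ge\tfrac L2\log m.
\]

On the other hand, the reduction of $\Psi_L$ to $\mathsf X$ has rank at most $m^{L+1}$, the number of products of one entry from each odd matrix. By hypothesis, $\Psi_L$ is within $\frac14$ of a vector of rank at most $r$ across the split $\mathsf X|\mathsf{YRC}$. By the Eckart--Young theorem, the eigenvalues of the reduction beyond the $r$th sum to at most $\frac1{16}$. Hence
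\[
S_L(\mathsf X)\le\log2+\log r+\tfrac{L+1}{16}\log m\le\log r+\tfrac{3L}8\log m,
\]
and the result follows.
\end{proof}

\begin{theorem}
\label{thm:lower}
For $1\le\gamma\le N$, every solver with setup $b$ and $R$ stages satisfies
\[
R\gtrsim\frac1{\log N}\Big(1+\frac{\gamma}{1+b}\Big).
\]
\end{theorem}
\begin{proof}
Put $m=\lceil2^{15}(1+b)\rceil$. If $m>c_0\gamma$, the claim follows from $R\ge1$. Otherwise, let $L$ be the largest odd integer with $mL\le c_0\gamma$, so that $L\gtrsim1+\gamma/(1+b)$. Proposition~\ref{prop:embed} gives
\[
\|\mathcal OG\mathcal I-F\|\le\tfrac14
\]
for every choice of the rotations.

Draw the rotations independently from Haar measure. Some rectangle has probability at least $2^{-bN}$, and we condition on it. The collection $x$ of odd matrices remains independent of the collection $y$ of even ones, and their joint law has relative entropy at most $bN$. Relative entropy with respect to a product measure is superadditive, and $n\ge N/(32mL)$. So the matrices of some copy $\nu$ have relative entropy at most $32bmL\le2^{-10}m^2L$.

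On the rectangle, each entry of $\mathcal OM_R\cdots M_1\mathcal I$ is a sum of at most $N^{p(R-1)}$ products of a function of $x$ and a function of $y$. Its $\nu$th diagonal block therefore has the form in Lemma~\ref{lem:rank}, with $r\le m^2N^{p(R-1)}\le N^{pR}$. We conclude that $pR\log N\ge\frac L8\log m$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to powers of $\log N$ for every $b$. When $\gamma=N$, a solver with polylogarithmically many stages must exchange $N^2$ bits in setup, up to logarithms. That is the cost of sending the whole dense Schur complement.

\subsection{Dropping linearity}
GMRES chooses its coefficients from the data, so it is not a scheme. We now allow any deterministic algorithm that communicates by bit strings. It begins with a setup, in any number of messages. Both processors then receive the right-hand side and send $R$ messages in turn, starting with the east; messages may be empty. Finally, each outputs the degrees of freedom of $\tilde\bfu$ on its own side. We require $\opnorm{\tilde\bfu-\bfu}\le h\opnorm{\bfu}$ for every $H\in\mathcal H$ and every right-hand side.

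\begin{theorem}
\label{thm:nonlin}
Let $1\le\gamma\le N$. If such an algorithm exchanges at most $bN$ bits in the two phases together, then $(1+b)(R+1)^3\gtrsim\gamma$.
\end{theorem}
\begin{proof}
Take $L\in\{R+1,R+2\}$ odd, and pad the second phase to $L-1$ messages. Put $m=\lceil2^{15}(1+b)L^2\rceil$. It suffices to rule out $mL\le c_0\gamma$, so assume this holds.

Draw the rotations from Haar measure and the $n$ parts of $z$ uniformly from the unit sphere, all independently. Run the algorithm on $\mathcal Iz$, and let $T$ be its transcript. The eastern processor can form $\mathcal O\tilde\bfu$. If $\varepsilon_\nu$ is the root mean square error in part $\nu$ of this vector, Proposition~\ref{prop:embed} gives $\frac1n\sum_\nu\varepsilon_\nu^2\le\frac1{16}$. The mutual informations $I_\nu=I(U_1^\nu,\dots,U_L^\nu;T\,|\,z)$ satisfy $\frac1n\sum_\nu I_\nu\le bN/n\le32bmL$.

Fix $\nu$ and write $z_j=U_j\cdots U_1z_0$ for that copy. For $1\le j\le L$, let $\mathcal F_j$ be generated by $z$, the setup transcript, the first $j-1$ messages and $U_1,\dots,U_{j-1}$. For $1\le j<L$, let $\mathcal G_j$ also include message $j$. Let $\mathcal G_0$ be generated by the setup transcript and the other parts of $z$. By the rectangle property, the western and eastern matrices are independent given any one of these fields.

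Let $\delta_j^2$ be the expected squared $2$-Wasserstein distance from the law of $z_j$ given $\mathcal F_j$ to the uniform law, and put $\delta_0=0$. Message $j$ comes from the processor that does not own $U_j$, so $z_j$ has the same law given $\mathcal G_j$ as given $\mathcal F_j$. The vector $z_0$ is uniform given $\mathcal G_0$. Moreover, given $\mathcal G_j$, the matrix $U_{j+1}$ is independent of $U_j$, or of $z_0$ when $j=0$. So $U_{j+1}$ has the same law given $\mathcal F_{j+1}$ as given $\mathcal G_j$. The expected relative entropy of this law is
\[
D_{j+1}=I(U_{j+1};\mathcal F_{j+1})\le I(U_{j+1};T\,|\,z,U_1,\dots,U_j),
\]
and hence $\sum_jD_j\le I_\nu$.

Given $\mathcal G_j$, couple $z_j$ optimally with a uniform vector $z'$. Independently, couple $U_{j+1}$ with a Haar matrix $U'$ as in~\eqref{eq:T2}. Then $U'z'$ is uniform given $\mathcal F_{j+1}$, and
\[
|z_{j+1}-U'z'|\le|z_j-z'|+|(U_{j+1}-U')z'|.
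\]
The last term has mean square $\EE\|U_{j+1}-U'\|_F^2/m\le16D_{j+1}/m^2$. Thus $\delta_{j+1}\le\delta_j+4\sqrt{D_{j+1}}/m$, and so $\delta_L^2\le16LI_\nu/m^2$. The average of this bound over $\nu$ is at most $2^9bL^2/m\le\frac1{64}$.

Finally, $\mathcal F_L$ contains the whole transcript, and $U_L$ is western. Given $\mathcal F_L$, the eastern output is therefore independent of $z_L$. A uniform unit vector has mean square distance at least $1$ from any vector independent of it, so $\varepsilon_\nu+\delta_L\ge1$. Taking root mean squares over $\nu$ gives $\frac14+\frac18\ge1$, a contradiction.
\end{proof}

\section{Consequences for practical solvers}
\label{sec:cons}
We first return to the criterion used in~\cite{KK,MW}, the ratio of the continuity and inf-sup constants.

\begin{corollary}
\label{cor:norm}
Let $1\le\gamma\le N$, and let $B=B(H)$ be a scheme with setup $b$ and $d$ stages.
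\begin{enumerate}
\item[(i)] Suppose that $B$ is symmetric positive definite and that, in the norm with Gram matrix $B^{-1}$, the form $a$ has inf-sup constant at least $c_1>0$ and continuity constant at most $c_2$ for all $H\in\mathcal H$. Then
\[
\frac{c_2}{c_1}\gtrsim\frac{\gamma}{d(1+b)\log^2N}.
\]
\item[(ii)] For any $B$, suppose that a polynomial $\varphi$ with $\varphi(0)=1$ satisfies $\opnorm{\varphi(BA)\bfu}\le h\opnorm{\bfu}$ for all $\bfu$ and all $H\in\mathcal H$. Then
\[
\deg\varphi\gtrsim\frac{\gamma}{d(1+b)\log N}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (ii), write $\varphi(t)=1-t\tilde\varphi(t)$. By Horner's rule, $\tilde\varphi(BA)B$ is a solver with setup $b$, exponent $p+1$ and $O(d\deg\varphi)$ stages. Theorem~\ref{thm:lower} applies.

For (i), we may assume $\kappa=c_2/c_1\le N$. Denote the new norm by $\|\cdot\|_*$. We have $\frac12\|\bfv\|_{L^2}^2\le a(\bfv,\bfv)\le c_2\|\bfv\|_*^2$, so the inverse inequality and $\tau\lesssim N$ give $\opnorm{\bfv}\lesssim N^2\sqrt{c_2}\,\|\bfv\|_*$. With~\eqref{eq:KK}, this gives $c_1\|\bfu\|_*\lesssim N^3\sqrt{c_2}\,\opnorm{\bfu}$. Relative errors in the two norms thus differ by a factor $O(N^6)$. Chebyshev iteration for $BA^TBA$ then gives a solver with $O(d\kappa\log N)$ stages, and Theorem~\ref{thm:lower} applies again.
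\end{proof}

When $d$ and $b$ are polylogarithmic in $N$, as they are for multigrid, part (i) says that no norm improves on~\eqref{eq:KK} by more than logarithmic factors. The norm may be nonlocal or mesh-dependent, and it may couple $u$ with $\eta$. Part (ii) places the same limit on any convergence estimate that supplies one polynomial for all depths.

Theorem~\ref{thm:nonlin} covers GMRES itself in finite precision. Suppose that the setup and each iteration exchange at most $wN$ bits, with $w\ge1$, and that each iteration uses at most $d$ messages. For $1\le\gamma\le N$, the worst-case number of iterations needed to reach relative error $h$ is then at least a constant times $(\gamma/(wd^3))^{1/4}$.

The depths used so far are rough. A bound on finitely many derivatives weakens our estimate but does not restore uniform robustness.

\begin{corollary}
Fix an integer $r\ge1$ and let $\gamma\ge N^{r+1}$. Suppose that a scheme meets the solver tolerance for all smooth $H$ with $\|H-1\|_{C^r}\le\frac14$. Then $R\gtrsim N/((1+b)\log N)$, with a constant that also depends on $r$.
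\end{corollary}
\begin{proof}
On each triangle, take a smooth compactly supported bump with mean one, scaled from a reference triangle. Let $\varsigma$ be their sum and put $1/H=1+\alpha q\varsigma$, with $\alpha=c_rh^r$. For $c_r$ small, $\|H-1\|_{C^r}\le\frac14$. Proposition~\ref{prop:embed} applies with $\min\{\alpha\gamma,N\}\ge c_rN$. Repeat the proof of Theorem~\ref{thm:lower} with a small multiple of $c_rN$ in place of $c_0\gamma$.
\end{proof}

\section{Conclusions}
\label{sec:conc}
For lowest-order elements on a uniform mesh, with $1\le\gamma\le N$ and depths that are only known to be bounded above and below, the Rossby time scale found in~\cite{KK} is a property of the discrete problem. A linear solver can pay for it in iterations or in setup communication, and we have determined the rate of exchange up to logarithmic factors. The weighted-norm preconditioner attains this rate at the end where the setup is small.

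These are worst-case results. The hard depths excite checkerboard modes of the Galerkin Coriolis term, so they do not conflict with good performance over well-resolved topography, and they say nothing about stabilized or higher-order discretizations. Theorem~\ref{thm:upper} counts communication and not arithmetic, and we have not tracked the dependence on the Burger number. It also remains to find the sharp exponents in Theorem~\ref{thm:nonlin} and for smooth depths.

\end{document}
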